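\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}
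\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wick}[1]{{:}#1{:}}
\allowdisplaybreaks

\title[Kernel matrices under a general covariance]{The Spectral Norm of Inner-Product Kernel Matrices under a General Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the matrix that results from applying nonlinear functions to the entries of a sample covariance matrix, on the scale of their fluctuations. Fan and Montanari found the limit of its spectral norm for Gaussian data with identity covariance and a single odd, continuously differentiable function. We determine both extreme eigenvalues, with a polynomially small error, for every population correlation matrix $\Sigma$ whose norm is at most a small power of the sample size. The matrix $\Sigma$ may be dense or singular, and the functions may vary with the entry and need not be odd. For Gaussian data they may be discontinuous, and for smooth functions the data need not be Gaussian. The answer is the value of a deterministic variational problem over positive definite matrices. For weakly sparse $\Sigma$, we write this problem in terms of the Hermite coefficients of the kernel and the Hadamard powers of $\Sigma$. In particular, our results locate the largest eigenvalue of the hard-thresholded sample covariance matrix under correlated null models and under alternatives.
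\end{abstract}
\maketitle

\section{Introduction}
Suppose that $X\in\R^{p\times n}$ has independent centered columns with a common covariance $\Sigma$, and write $\hat\Sigma=n^{-1}XX^T$. Given kernel functions $k_{ij}=k_{ji}:\R\to\R$, form the $p\times p$ matrices
\begin{equation}\label{eq:K}
K_{ij}=\frac1{\sqrt n}\,k_{ij}\big(\sqrt n\,\hat\Sigma_{ij}\big),\qquad \bar K=K-\E K.
\end{equation}
The usual inner-product kernel matrix has $k_{ij}=k$ for $i\ne j$ and $k_{ii}=0$. For $\Sigma=\Id$, the limit of its spectral norm was found by Fan and Montanari \cite{FM}. They noted that the statistical application calls for columns with a general covariance, and that they knew no formula for the largest eigenvalue under an alternative. This paper gives such a formula. Since the variances can be absorbed into the functions $k_{ij}$, we assume throughout that $\Sigma$ has unit diagonal.

\subsection{Covariance thresholding}
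Setting the small entries of $\hat\Sigma$ to zero is a standard way to estimate a sparse covariance \cite{BL,EK}. For sparse PCA, the useful threshold is a constant multiple of $n^{-1/2}$ \cite{KNV,DM}. At this level a positive fraction of the noise survives, and the thresholded matrix has the form (\ref{eq:K}). A test that rejects for large $\lmax(K)$ is calibrated by the location of this eigenvalue under the null model, and its power is governed by the location under the alternative.

For continuous odd kernels, Feldman, Misiakiewicz, and Romanov \cite{FMR} found the latter when $\Sigma$ is the identity plus one sparse spike with entries of equal magnitude. Their analysis perturbs around the case $\Sigma=\Id$. If the background is correlated, for instance banded or autoregressive, then $K$ is no longer a low-rank perturbation of that case, and the rows of $X$ are dependent. The background matters in practice: covariance thresholding can fail once it is not white \cite{KSTZ}.

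\subsection{Properties of the limit}
For $\nu\ge a^2$ and $\gamma>0$, let $\mu_{a,\nu,\gamma}$ be the probability measure whose Cauchy transform $g(z)=\int(z-x)^{-1}\mu_{a,\nu,\gamma}(dx)$ solves
\begin{equation}\label{eq:psi}
z=\psi(\gamma g(z)),\qquad \psi(t):=\frac\gamma t+\frac{a^2t}{1-at}+(\nu-a^2)t.
\end{equation}
This is the limiting spectral distribution of Cheng and Singer \cite{CS}, identified in \cite{FM} as a free convolution of a semicircle law and a Marcenko-Pastur law. Here and below, $\xi\sim\N(0,1)$. The theorem that we improve is the following.

\begin{theorem}[Fan, Montanari]\label{thm:FM}
Let $X$ have IID $\N(0,1)$ entries, let $k_{ii}=0$, and let $k_{ij}=k$ for $i\neq j$, where $k$ is odd and continuously differentiable with $|k'(x)|\le Ce^{\beta|x|}$. Put $a=\E[\xi k(\xi)]$ and $\nu=\E[k(\xi)^2]$. If $p/n\to\gamma\in(0,\infty)$, then $\|K\|\to\max\{|x|:x\in\supp\mu_{a,\nu,\gamma}\}$ almost surely.
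\end{theorem}

We will generalize this limit in the following familiar form (cf.\ \cite[Corollary 1.2]{FMR}).

\begin{proposition}\label{prop:edge}
The right endpoint $e$ of $\supp\mu_{a,\nu,\gamma}$ equals $\inf_I\psi$, where $I=\{t>0:at<1\}$.
\end{proposition}
\begin{proof}
As $z$ decreases from $\infty$ to $e$, the number $\gamma g(z)$ increases from $0$, and by (\ref{eq:psi}) it does not reach a pole of $\psi$. Hence $\inf_I\psi\le e$. The function $t^2\psi'(t)$ is nondecreasing on $I$. So $\psi'<0$ on an initial interval, which $\psi$ maps onto $(\inf_I\psi,\infty)$. The inverse map is real analytic and agrees with $\gamma g$ on $(e,\infty)$. If $\inf_I\psi<e$, then $g$ continues analytically across $e$ with real values, contradicting $e\in\supp\mu_{a,\nu,\gamma}$.
\end{proof}

For general $\Sigma$, the scalar variable becomes a matrix. We write $\circ$ for the entrywise product and $\Gamma(M)=\Sigma\circ M$. Symmetric matrices are compared in the semidefinite order, and a scalar stands for that multiple of the identity.

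\begin{definition}\label{def:Lambda}
Let $A$ be a symmetric $p\times p$ matrix, let $\bar A=A/n$, and let $\cS$ be a linear map on symmetric matrices. For $\eta>0$, set
\[\cM_\eta=\{M>0:\ M^{-1}\ge\eta,\ \ \Gamma(M)^{-1}\ge\bar A+\eta\}.\]
For $M>0$ with $\Gamma(M)^{-1}>\bar A$, set
\[\Upsilon(M)=\big(\Gamma(M)^{-1}-\bar A\big)^{-1}-\Gamma(M),\qquad
\cR(M)=\cS(M)+\frac1n\Gamma\big(A\,\Upsilon(M)A\big).\]
For symmetric $B$, set
\[\Lambda_\eta(B)=\inf_{M\in\cM_\eta}\lmax\big(B+M^{-1}+\cR(M)\big).\]
Unless stated otherwise, $(A,\cS)$ is the pair associated with (\ref{eq:K}), namely
\[A_{ij}=\E\big[\xi\,k_{ij}(\sqrt n\,\Sigma_{ij}+\xi)\big],\qquad \cS(M)=\E[\bar KM\bar K].\]
\end{definition}

Thus $\Lambda_\eta$ is deterministic. It depends only on $\Sigma$, the covariances of pairs of entries of $K$, and the first Hermite coefficient of each shifted kernel.

\subsection{Main results}
Let $f_{ij}(y)=k_{ij}(\sqrt n\,\Sigma_{ij}+y)-c_{ij}$, where the constants $c_{ij}=c_{ji}$ may be chosen freely. They affect neither $\bar K$ nor $A$.

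\begin{assumption}\label{ass}
Fix $\alpha\in(0,1]$, $\beta>0$, and $c>0$, and put $\ell=n^c$. The columns of $X$ are IID copies of $x=\Phi z$, where $\Phi$ is a deterministic matrix with $p$ rows. The coordinates of $z$ are independent, with $\E z_a=\E z_a^3=0$, $\E z_a^2=1$, and $\E|z_a|^q\le C_q$ for every $q$. The matrix $\Sigma=\Phi\Phi^T$ has unit diagonal, $\|\Sigma\|\le\ell$, and $p\le\ell n$.
\end{assumption}

We consider two classes of kernels, all of which may depend on $n$.
\begin{itemize}
\item[(G)] The vector $z$ is Gaussian, and each $f=f_{ij}$ is measurable and satisfies
\begin{equation}\label{eq:rough}
|f(y)|\le\ell e^{\beta|y|},\qquad \int|f(y+t)-f(y)|\,e^{-\beta|y|}\,dy\le\ell|t|^\alpha\quad\text{for }|t|\le1.
\end{equation}
\item[(S)] The derivatives of orders $1,\dots,5$ of each $f_{ij}$ are bounded by $\ell$.
\end{itemize}
Condition (\ref{eq:rough}) holds for every $\Sigma$ and all large $n$, with $\alpha=\beta=1$, if the kernels have uniformly bounded variation on intervals of unit length. This covers hard and soft thresholding, the sign function, and quantization. With $\alpha=1$ and a larger $\beta$, it also holds in the setting of Theorem \ref{thm:FM}.

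An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $q$, its probability is at least $1-n^{-q}$ for all large $n$. By the Borel-Cantelli lemma, such an event almost surely holds for all large $n$.

\begin{theorem}\label{thm:main}
There is $c=c(\alpha)>0$ for which the following is true. Suppose that Assumption \ref{ass} holds, together with (G) or (S). Then for any deterministic symmetric $B$ and any $\eta\in[n^{-c},1]$, w.o.p.
\[\big|\lmax(B+\bar K)-\Lambda_\eta(B)\big|\le3\eta.\]
\end{theorem}

The choice $B=\E K$ and $\eta=n^{-c}$ gives $\lmax(K)$ up to an error $3n^{-c}$. Reversing the signs of the kernels gives $\lambda_{\min}(K)$, and hence $\|K\|$. No sparsity or invertibility of $\Sigma$ is assumed, and no bound on $B$.

If $\|\Sigma\|$ and $p/n$ are bounded, the rows of $\Sigma$ always have $\ell_1$-norm $O(\sqrt n)$. Any polynomial saving on this bound makes the variational problem explicit. Let $h_d$ be the orthonormal Hermite polynomials, and let $\Sigma^{\circ d}$ be the $d^{\text{th}}$ entrywise power of $\Sigma$.

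\begin{theorem}\label{thm:explicit}
For $\tau\in(0,1/2]$, there is $c=c(\alpha,\tau)>0$ for which the following is true. Suppose that Assumption \ref{ass} and (G) hold, that $k_{ij}=k$ for $i\ne j$, that $k$ itself satisfies (\ref{eq:rough}), and that $\max_i\sum_j|\Sigma_{ij}|\le n^{1/2-\tau}$. Put $a_d=\E[h_d(\xi)k(\xi)]$, $t_d=n^{-1}\Tr(\Sigma^{\circ d}M)$, and
\[\cR^0(M)=\frac{a_1^2t_1}{1-a_1t_1}\,\Sigma+\sum_{d\ge2}a_d^2t_d\,\Sigma^{\circ d}+\frac{a_2^2t_2}{n}\,\1\1^T.\]
Then for any deterministic symmetric $B$, w.o.p.
\[\Big|\lmax(B+\bar K)-\inf_{M>0:\ a_1t_1<1}\lmax\big(B+M^{-1}+\cR^0(M)\big)\Big|\le4n^{-c}.\]
\end{theorem}

Each Hermite component of $k$ therefore sees its own covariance $\Sigma^{\circ d}$. When $\Sigma=\Id$ these coincide, which is why only $a$ and $\nu$ appear in Theorem \ref{thm:FM}.

\begin{corollary}\label{cor:null}
Let $X$ have IID $\N(0,1)$ entries, let $k_{ii}=0$, and let $k_{ij}=k$ for $i\ne j$. Suppose that $k$ is fixed, satisfies (\ref{eq:rough}) with a constant in place of $\ell$, and has $\E k(\xi)=0$. With $a=a_1$ and $\nu=\E[k(\xi)^2]$, put
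\[\lambda_+(\gamma)=\inf_{t>0:\ at<1}\Big\{\frac{a^2t}{1-at}+(\nu-a^2)t+\gamma\max\Big(\frac1t,\,a_2^2t\Big)\Big\}.\]
If $p/n\to\gamma\in(0,\infty)$, then $|\lmax(K)-\lambda_+(p/n)|\le5n^{-c}$ w.o.p., and $\lmax(K)\to\lambda_+(\gamma)$ almost surely.
\end{corollary}

Odd kernels have $a_2=0$, so Proposition \ref{prop:edge} and this corollary, applied to $\pm k$, recover Theorem \ref{thm:FM}. The term $a_2^2t$ accounts for the outliers that \cite{FM} observed for other kernels.

Theorem \ref{thm:main} is deduced from two auxiliary results. The first replaces rough kernels by smooth ones, and the second treats smooth kernels. We write $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$.

\begin{theorem}\label{thm:smoothing}
Suppose that Assumption \ref{ass} and (G) hold. Given $m\ge1$, there is $m'=m'(m,\alpha)$ for which the following is true when $c$ is small enough in terms of $m$. There are functions $\tilde f_{ij}=\tilde f_{ji}$, with derivatives of orders $1,\dots,5$ bounded by $\ell^{m'}$, whose centered kernel matrix $\tilde K$ satisfies
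\[\|\bar K-\tilde K\|_{L^q}\le\ell^{-m},\qquad\|f_{ij}(\xi)-\tilde f_{ij}(\xi)\|_{L^2}\le\ell^{-m}\]
for every $q$ and all large $n$. Also $\|\bar K\|_{L^q}\le\ell^{C_0}$ for all large $n$, where $C_0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:smooth}
Let $m\ge1$. Suppose that Assumption \ref{ass} holds with $c$ small enough in terms of $m$, and that the derivatives of orders $1,\dots,5$ of each $f_{ij}$ are bounded by $\ell^m$. Then for any deterministic symmetric $B$ and any $\eta\ge\ell^{-m}$, w.o.p.
\[\Lambda_\eta(B)-\eta-\ell^{-m}\le\lmax(B+\bar K)\le\Lambda_\eta(B)+\ell^{-m}.\]
\end{theorem}

We have not optimized $c$, and we do not describe the fluctuations of $\lmax$. Discontinuous kernels are treated only for Gaussian data.

\subsection{Further related literature}
For independent rows, the limiting spectral distribution of \cite{CS} was extended to non-Gaussian entries in \cite{DV} and to polynomial scalings of $p$ and $n$ in \cite{LY,DLMY}. In those scalings, Kogan, Nandy, and Huang \cite{KNH} obtained the extreme eigenvalues for Bernoulli data and analytic kernels. Our condition $p\le n^{1+c}$ does not reach their quadratic and higher scalings. Liao, Couillet, and Mahoney \cite{LCM} computed the isolated eigenvalues for a two-class mixture, including those caused by $a_2\neq0$. The closest result to ours is the spiked analysis of \cite{FMR}, which also describes the leading eigenvector.

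Non-sharp norm bounds for kernel matrices with independent rows were derived from the noncommutative Khintchine inequality in \cite{KRM}; see also \cite{FZ}. Linear kernels that depend on the entry give the masked sample covariance matrix, for which upper bounds are found in \cite{CGT}.

Definition \ref{def:Lambda} is modeled on Lehner's formula for the edge of a free semicircular operator \cite{Lehner}, which is the case $A=0$ and $\eta\to0$. That formula governs large classes of Gaussian matrices \cite{BBvH,BCSvH}, and versions of Wishart type appear in \cite{PvH,MS}. The matrix $K$ is neither Gaussian nor a sum of independent terms, and we do not use these results.

Our proof takes several ideas from other work. Keeping a moving barrier above the spectrum while columns are added is due to Batson, Spielman, and Srivastava \cite{BSS} and to Srivastava and Vershynin \cite{SV}. The extra shifts in Section \ref{sec:barrier} play the role of the regularity shifts of Chafa\"i and Tikhomirov \cite{CT}. Moving the spectral parameter randomly, so that the resolvent is nearly a martingale, is the method of random characteristics of von Soosten and Warzel \cite{vSW}. Here the barrier is a matrix, and the increments depend on the past and are not of low rank. The Gaussian rotation in Section \ref{sec:smoothing} is that of Maurey and Pisier \cite{Pisier}, which \cite{FM} also used to compare a kernel with an approximant.

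\subsection{Notation}
$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\max}$ is the largest absolute entry. We put $\tr=n^{-1}\Tr$. The letters $u,v$ denote deterministic unit vectors. With $x_1,\dots,x_n$ the columns of $X$, let
\[\zeta_s=x_sx_s^T-\Sigma,\qquad Y_s=n^{-1/2}(\zeta_1+\dots+\zeta_s),\qquad Y=Y_n,\]
and let $\E_s$ be the expectation given $x_1,\dots,x_s$. Arrays of functions act entrywise, so that $\bar K=n^{-1/2}(f(Y)-\E f(Y))$. For a single column $x$, with coordinates $x_i,x_j,\dots$, we write $\zeta=xx^T-\Sigma$, $D=\diag(x)$, and $W=D^2-\Id$. Note that $\Gamma(M)=\E[DMD]$.

For deterministic $b>0$, we write $Z\lesssim b$ or $Z=O_\ell(b)$ if there is an exponent $C$ such that $\|Z\|_{L^q}\le\ell^Cb$ for every $q$ and all large $n$. This relation is preserved by sums, products, and maxima of polynomially many terms, and it implies $\|Z\|\le\ell^{C+1}b$ w.o.p. All bounds are uniform in indices, unit vectors, and matrices in the stated classes. A bound proved for one column can therefore be used conditionally on the earlier columns.

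Exponents may depend on $\alpha$ and on exponents fixed earlier, but never on $q$ or $c$. Only finitely many occur. The number $c$ is chosen last, so small that every power of $\ell$ that occurs is at most $n^{1/100}$, and at most $n^{\alpha\tau/100}$ in the proof of Theorem \ref{thm:explicit}.

\section{Overview of proof}\label{sec:overview}
We first describe the ideas behind Theorems \ref{thm:smoothing} and \ref{thm:smooth}, and then deduce the main results from them.

For Theorem \ref{thm:smoothing}, we split each kernel into dyadic frequency bands. Rotating $X$ toward an independent copy by the angle $\theta=(\log n)/\omega$ averages out the band at frequency $\omega$. The rotation costs $\theta$ times the $L^2$-norm of the derivative of that band, which is small even if the kernel jumps. This is done in Section \ref{sec:smoothing}.

The proof of Theorem \ref{thm:smooth} has three steps.
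\begin{enumerate}
\item We reveal the columns one at a time, and approximate $\bar K$ by a martingale $Q_s=\Delta_1+\dots+\Delta_s$ with explicit increments (Section \ref{sec:decomposition}). An increment changes a resolvent according to
\begin{equation}\label{eq:T}
(G^{-1}-\Delta)^{-1}=G+GTG,\qquad T=\Delta+\Delta(G^{-1}-\Delta)^{-1}\Delta.
\end{equation}
In Section \ref{sec:onestep} we compute the conditional mean of $T$. At $G=M$, these means add up to $\cR(M)$.
\item Starting from any $M\in\cM_\eta$, we move a matrix barrier so as to cancel this mean, and add small shifts that keep the resolvent bounded. The shifts only lower the resolvent, and $T$ is monotone in $G$, so no stability analysis is needed. The outcome is that $\bar K\le M^{-1}+\cR(M)$ up to a small error (Section \ref{sec:barrier}).
\item Just above the infimum, the same process shows that $(\lambda-B-\bar K)^{-1}$ is close to a solution of $B+M^{-1}+\cR(M)=\lambda$. If the spectrum ended well below the infimum, these solutions would vary slowly with $\lambda$. Extrapolating them would then give a value below the infimum, which is impossible (Section \ref{sec:lower}).
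\end{enumerate}

We use the following deterministic facts throughout.

\begin{lemma}\label{lem:det}
\leavevmode
\begin{enumerate}
\item[(a)] $\Gamma$ preserves order, trace, and the identity, and $\|\Gamma(U^TV)\|\le\ell\max_i\|Ue_i\|\max_i\|Ve_i\|$. In particular,
\[\|\Gamma(V)\|\le\ell\sqrt p\,\|V\|_{\max},\qquad n^{-1}\|\Gamma(UZV)\|\le\ell^2\|Z\|\|U\|_{\max}\|V\|_{\max}.\]
\item[(b)] If $0<M'\le M\in\cM_\eta$, then $M'\in\cM_\eta$. If $M>0$ and $\Gamma(M)^{-1}\ge\bar A$, then $(M^{-1}+\eta)^{-1}\in\cM_\eta$.
\item[(c)] Let $\eta\le1\le L$, $\|\bar A\|\le L$, and $M\in\cM_\eta$. Every $N>0$ with $\|N-\Gamma(M)\|\le\eta/(16L^2)$ satisfies $N^{-1}\ge\bar A+\eta/2$. On this convex set, the first two derivatives of $\Psi(N)=(N^{-1}-\bar A)^{-1}$ are bounded by $C(L/\eta)^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claims of (a) follow from $\Gamma(M)=\E[DMD]$ and $\Sigma_{ii}=1$. If $U_r$ and $V_r$ are the rows of $U$ and $V$, then $u^T\Gamma(U^TV)v=\sum_r(u\circ U_r)^T\Sigma(v\circ V_r)$, and Cauchy-Schwarz gives the bound.

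The first claim of (b) is clear. For the second, write $(M^{-1}+\eta)^{-1}=\eta^{-1}(1-(1+\eta M)^{-1})$. Choi's inequality states that $\Gamma(Z^{-1})\ge\Gamma(Z)^{-1}$ for $Z>0$ and any positive unital map $\Gamma$ \cite[Theorem 2.3.6]{Bhatia}. It gives $\Gamma((M^{-1}+\eta)^{-1})\le(\Gamma(M)^{-1}+\eta)^{-1}$, as required.

For (c), put $\eps=\eta/(16L^2)$. The function $\phi(t)=t/(1+\eps t)$ is operator monotone on $(-1/\eps,\infty)$, and $\phi(t)\ge t-\eta/2$ for $|t|\le2L$. Hence
\[N^{-1}\ge(\Gamma(M)+\eps)^{-1}=\phi(\Gamma(M)^{-1})\ge\phi(\bar A+\eta)\ge\bar A+\eta/2.\]
The derivative of $\Psi$ in the direction $E$ is $(1+\Psi\bar A)E(1+\bar A\Psi)$, and $\|\Psi\|\le2/\eta$. This gives both derivative bounds.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\tilde K$ be a centered kernel matrix that satisfies the conditions of Theorem \ref{thm:smooth} for some $m\ge2$, with associated pair $(\tilde A,\tilde\cS)$. Let $(A,\cS)$ be any pair such that
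\[\|A\|_{\max}\le\ell^2,\qquad\|A-\tilde A\|_{\max}\le\ell^{-11},\qquad\|\cS(M)-\tilde\cS(M)\|\le\ell^{-3}\|M\|\ \text{ for all }M,\]
and define $\Lambda_\eta$ from $(A,\cS)$. Then for $\eta\in[\ell^{-1},1]$, w.o.p.\ $|\lmax(B+\tilde K)-\Lambda_\eta(B)|\le2\eta+C\ell^{-2}$.
\end{lemma}
\begin{proof}
As $\|A-\tilde A\|/n\le\ell^{-10}$, we have $\tilde\cM_{2\eta}\subset\cM_\eta\subset\tilde\cM_{\eta/2}$. On $\cM_\eta$, we have $\|M\|\le\ell$ and $\|\Upsilon\|\le\ell$, and the resolvent identity gives $\|\Upsilon-\tilde\Upsilon\|\le2\ell^{-8}$. So $\|\cR-\tilde\cR\|\le C\ell^{-2}$ there, by Lemma \ref{lem:det}(a). It follows that $\tilde\Lambda_{\eta/2}-C\ell^{-2}\le\Lambda_\eta\le\tilde\Lambda_{2\eta}+C\ell^{-2}$. Now use the upper bound of Theorem \ref{thm:smooth} at $\eta/2$ and its lower bound at $2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (S), apply Theorem \ref{thm:smooth} with $m=1$. In case (G), apply Theorem \ref{thm:smoothing} with $m=C_0+11$. By (\ref{eq:rough}) and Cauchy-Schwarz, $\|A\|_{\max}\le\ell^2$, $\|A-\tilde A\|_{\max}\le\ell^{-m}$, and
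\[\|\cS(M)-\tilde\cS(M)\|\le\|M\|\,\|\bar K-\tilde K\|_{L^2}\big(\|\bar K\|_{L^2}+\|\tilde K\|_{L^2}\big)\le\ell^{-3}\|M\|.\]
Markov's inequality gives $\|\bar K-\tilde K\|\le\ell^{-2}$ w.o.p., and Lemma \ref{lem:transfer} completes the proof.
\end{proof}

For Theorem \ref{thm:explicit} we must evaluate $\cS$. If $g$ has Hermite coefficients $b_d$, put
\[\cS_g(M)=\sum_{d\ge1}b_d^2t_d\,\Sigma^{\circ d}+\frac{b_2^2t_2}n\,\1\1^T.\]
The next result is proved in Appendix \ref{app:sparse}.

\begin{proposition}\label{prop:sparse}
Fix $m\ge1$, and assume the conditions of Theorem \ref{thm:explicit} with $c$ small enough. There is a function $g$, with derivatives of orders $1,\dots,5$ bounded by a fixed power of $\ell$, such that $\|k(\xi)-g(\xi)\|_{L^2}\le\ell^{-m}$ and the matrix $\tilde K=n^{-1/2}(g(Y)-\E g(Y))$ satisfies
\[\|\bar K-\tilde K\|_{L^q}\le2\ell^{-m},\qquad\|\E[\tilde KM\tilde K]-\cS_g(M)\|\le\ell^{-m}\|M\|\]
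for every $q$, all large $n$, and all symmetric $M$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Take $A=a_1\1\1^T$ and $\cS=\cS_k$. Since $\1^T\Gamma(M)\1=nt_1$, the condition $\Gamma(M)^{-1}>\bar A$ is equivalent to $a_1t_1<1$. The Sherman-Morrison formula gives $n^{-1}\1^T\Upsilon(M)\1=t_1/(1-a_1t_1)-t_1$. Hence $\cR=\cR^0$ for this pair. As $\cR^0$ is monotone in $M$, Lemma \ref{lem:det}(b) shows that $\Lambda_\eta(B)$ exceeds the infimum in the theorem by a number between $0$ and $\eta$.

We have $|t_d|\le\ell\|M\|$ and $\|\Sigma^{\circ d}\|\le\ell$. For $g$ as in Proposition \ref{prop:sparse}, also $\sum_d|a_d^2-b_d^2|\le3\ell^{2-m}$. So Lemma \ref{lem:transfer} applies when $m=11$, and we take $\eta=\ell^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:null}]
The variable $Y_{12}$ has the law of $\sqrt V\xi$, where $nV\sim\chi^2_n$ is independent of $\xi$. The function $t\mapsto\E k(\sqrt t\,\xi)$ is smooth near $1$, vanishes at $1$, and grows at most exponentially. A second-order expansion gives $\E k(Y_{12})=O(n^{-1})$, so $\|\E K\|=O(n^{-1/2})$.

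Apply Theorem \ref{thm:explicit} with $B=0$. Put $\gamma_n=p/n$ and $e=\1/\sqrt p$. All the $t_d$ equal $t=\tr M$, and
\[\cR^0(M)=\frac{a^2t}{1-at}+(\nu-a^2)t+\gamma_na_2^2t\,ee^T.\]
Since $\lmax(M^{-1})\ge\gamma_n/t$, the infimum is at least $\lambda_+(\gamma_n)$. The choice $M^{-1}=(\gamma_n/t)(1+p^{-1/2}-ee^T)$ has $\tr M=t$, and shows that the infimum is at most $(1+p^{-1/2})\lambda_+(\gamma_n)$. Finally, $\lambda_+$ is concave on $(0,\infty)$, and hence continuous.
\end{proof}

\section{Proof of the smoothing inequality}\label{sec:smoothing}
This section proves Theorem \ref{thm:smoothing}. Here $X$ is Gaussian, and all exponents implicit in $\lesssim$ are absolute. Let $X'$ be an independent copy of $X$, and let $\E'$ be the expectation over $X'$. Put $X^\theta=X\cos\theta+X'\sin\theta$, and let $Y^\theta$ be the matrix $Y$ computed from $X^\theta$. For a symmetric array $g$ of functions, write $\bar K[g]=n^{-1/2}(g(Y)-\E g(Y))$.

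We use the noncommutative Khintchine inequality \cite{LP} in the following form: a centered Gaussian symmetric $p\times p$ matrix $Z$ satisfies $\|Z\|_{L^q}\le C_qp^{1/q}\|\E Z^2\|^{1/2}$ for $q\ge2$.

\begin{lemma}\label{lem:rotation}
Let $g_{ij}=g_{ji}$ have bounded continuous derivatives, and suppose that $n^{-1}\sum_jg_{ij}'(Y_{ij})^2\lesssim b^2$ for each $i$. Then $n^{-1/2}(g(Y)-\E'g(Y^\theta))=O_\ell(\theta b)$ for $0<\theta\le\pi/2$. In particular, $\bar K[g]=O_\ell(b)$.
\end{lemma}
\begin{proof}
For each $t$, the pair $(X^t,\frac d{dt}X^t)$ has the law of $(X,X')$. By the inequalities of Jensen and Minkowski,
\[\|g(Y)-\E'g(Y^\theta)\|_{L^q}\le\theta\,\|g'(Y)\circ\dot Y\|_{L^q},\qquad\dot Y=n^{-1/2}(XX'^T+X'X^T).\]
Given $X$, the matrix $\dot Y$ is centered Gaussian, and $\E'\langle E,\dot Y\rangle^2\le4\ell n^{-1}\|X\|^2\|E\|_F^2$ for every $E$. Hence
\[\E'\|(g'(Y)\circ\dot Y)u\|^2\le4\ell n^{-1}\|X\|^2\sum_{i,j}g_{ij}'(Y_{ij})^2u_j^2\le4\ell n^{-1}\|X\|^2\max_j\sum_ig'_{ij}(Y_{ij})^2.\]
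Since $\|X\|\lesssim\sqrt n$, the Khintchine inequality gives the claim. The case $\theta=\pi/2$ is the last assertion.
\end{proof}

\begin{lemma}\label{lem:rows}
Fix $i$, and let $\phi_1,\dots,\phi_p$ be functions with $0\le\phi_j\le1$ and $\int\phi_j\le\eps$. Then $\sum_j\phi_j(Y_{ij})\lesssim n\eps+1$.
\end{lemma}
\begin{proof}
Fix an integer $q$, and join distinct $j,j'$ when $|\Sigma_{jj'}|>1/(4q)$. This graph has degrees at most $16q^2\ell^2$. The index $i$ and its neighbors contribute at most $16q^2\ell^2+1$ to the sum. Split the other indices into at most that many independent sets.

Given the $i^{\text{th}}$ row of $X$, the variables $Y_{ij}$ are Gaussian, with covariances $\hat\Sigma_{ii}(\Sigma_{jj'}-\Sigma_{ij}\Sigma_{ij'})$. For $r\le q$ distinct indices in one independent set, this covariance matrix is at least $\hat\Sigma_{ii}/2$. The joint density of these $r$ variables is thus at most $\E[(\pi\hat\Sigma_{ii})^{-r/2}]\le C_q$. On expanding, the $q^{\text{th}}$ moment of the sum over that set is at most $C_q\sum_{r\le q}(p\eps)^r$. Minkowski's inequality finishes the proof.
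\end{proof}

\begin{lemma}\label{lem:fourier}
Each $Y_{ij}$ has a density bounded by an absolute constant. If $\omega\ge\ell$ and $\theta=(\log n)/\omega$, then w.o.p.
\[\sup_{\omega\le|\lambda|\le4\omega}\big|\E'e^{\mathrm i\lambda Y^\theta_{ij}}\big|\le e^{-(\log n)^2/10}.\]
\end{lemma}
\begin{proof}
After a change of sign, we may assume $\rho=\Sigma_{ij}\ge0$. Passing to the sum and difference of rows $i$ and $j$, we have
\[\sqrt n\,Y_{ij}=\tfrac{1+\rho}2\|\mathsf u\|^2-\tfrac{1-\rho}2\|\mathsf v\|^2-n\rho\]
for independent standard Gaussian vectors $\mathsf u,\mathsf v\in\R^n$. The first claim follows because the $\chi^2_n$ density is at most $Cn^{-1/2}$.

The rotation acts on $\mathsf u$ and $\mathsf v$ independently. With $t=\lambda(1+\rho)/(2\sqrt n)$, the formula for the noncentral $\chi^2$ characteristic function gives
\[\big|\E'e^{\mathrm i\lambda Y_{ij}^\theta}\big|\le\big|\E'e^{\mathrm it\|\mathsf u^\theta\|^2}\big|\le\exp\Big(-\frac{2t^2\sin^2\theta\cos^2\theta\,\|\mathsf u\|^2}{1+4t^2\sin^4\theta}\Big).\]
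Here $\theta\to0$, $t^2\theta^4\to0$, and $t^2\theta^2\ge(\log n)^2/(4n)$. The second claim therefore holds on the event $\|\mathsf u\|^2\ge n/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smoothing}]
Let $R=(\log n)^{2/3}$, and let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Put $g_{ij}(y)=f_{ij}(y)\chi(y/R)$. We have $\E e^{tY_{ij}}\le e^{Ct^2}$ for $|t|\le\sqrt n/C$, so $\P[|Y_{ij}|>R]$ decays faster than any power of $n$. By (\ref{eq:rough}) and Cauchy-Schwarz, so do $\|\bar K-\bar K[g]\|_{L^q}$ and $\|f_{ij}(\xi)-g_{ij}(\xi)\|_{L^2}$.

We now omit the indices, and use $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for Lebesgue norms. Since $e^{\beta R}=n^{o(1)}$,
\[\|g\|_\infty+\|g\|_1\lesssim1,\qquad\|g(\cdot+t)-g\|_1\lesssim|t|^\alpha\quad\text{for all }t.\]
Fix an even real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g^\omega$ be the convolution of $g$ with $\omega\varphi(\omega\,\cdot)$. Using $\int\varphi=1$ and $\int\varphi'=0$, we obtain
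\begin{equation}\label{eq:mollify}
\|(g^\omega)^{(r)}\|_\infty\lesssim\omega^r\ \ (0\le r\le5),\qquad\|g-g^\omega\|_1\lesssim\omega^{-\alpha},\qquad\|(g^\omega)'\|_1\lesssim\omega^{1-\alpha}.
\end{equation}

Consider the band $b=g^{2\omega}-g^\omega$, where $\omega\ge\ell$ is at most a fixed power of $n$. By (\ref{eq:mollify}), the function $(b'/\omega)^2$ has supremum $O_\ell(1)$ and integral $O_\ell(\omega^{-\alpha})$. Lemmas \ref{lem:rows} and \ref{lem:rotation}, with $\theta=(\log n)/\omega$, give
\[n^{-1/2}\big(b(Y)-\E'b(Y^\theta)\big)=O_\ell(\omega^{-\alpha/2}+n^{-1/2}).\]
The Fourier transform of $b$ is supported in $\omega\le|\lambda|\le4\omega$ and has $L^1$-norm $O_\ell(\omega)$. By Fourier inversion, Lemma \ref{lem:fourier}, and $\|b\|_\infty\lesssim1$, all moments of $\E'b(Y^\theta)$ decay faster than any power of $n$. Thus $\bar K[b]=O_\ell(\omega^{-\alpha/2}+n^{-1/2})$.

Fix $q$. The density bound and (\ref{eq:mollify}) give $\E|(g-g^{\omega'})(Y_{ij})|^q\le\ell^{Cq}(\omega')^{-\alpha}$. So $\|\bar K[g-g^{\omega'}]\|_{L^q}\le n^{-1}$ once $\omega'$ exceeds a power of $n$ that depends on $q$. Summing the $O(\log n)$ dyadic bands between $\omega$ and $\omega'$, we conclude that
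\[\bar K-\bar K[g^\omega]=O_\ell(\omega^{-\alpha/2}+n^{-1/2}).\]
With $\omega=\ell$, this and Lemma \ref{lem:rotation} show that $\bar K=O_\ell(1)$. Also, (\ref{eq:mollify}) gives $\|g(\xi)-g^\omega(\xi)\|_{L^2}\lesssim\omega^{-\alpha/2}$. The theorem follows on taking $\tilde f_{ij}=g_{ij}^\omega$, with $\omega$ a large enough power of $\ell$.
\end{proof}

\section{Decomposition into martingale increments}\label{sec:decomposition}
In Sections \ref{sec:decomposition}--\ref{sec:lower} we assume the conditions of Theorem \ref{thm:smooth}. We begin with three tools. Define $\wick{x_i}=x_i$, $\wick{x_ix_j}=\zeta_{ij}$, and
\[\wick{x_ix_jx_k}=x_ix_jx_k-\Sigma_{ij}x_k-\Sigma_{ik}x_j-\Sigma_{jk}x_i.\]

\begin{lemma}\label{lem:chaos}
For $r\le3$ and a deterministic tensor $E$, we have $\sum E_{i_1\dots i_r}\wick{x_{i_1}\cdots x_{i_r}}\lesssim\|E\|_F$. In particular, for a deterministic matrix $E$,
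\begin{equation}\label{eq:masked}
\|(E\circ\zeta)u\|+\|EWu\|+\|EDu\|\lesssim\sqrt n\,\|E\|_{\max}.
\end{equation}
\end{lemma}
\begin{proof}
By multilinearity we may take $x=z$, at the cost of a factor $\|\Phi\|^r$. Each term is then a product, over distinct indices $a$, of the centered variables $z_a$, $z_a^2-1$, and $z_a^3-3z_a$. Group the terms by the pattern and order of their indices. Each group is a martingale in its largest index. The scalar Burkholder inequality, Minkowski's inequality, and induction on the number of factors bound its $L^q$-norm by $C_q\|E\|_F$. For (\ref{eq:masked}), apply the bound to each coordinate.
\end{proof}

The same proof gives $\|x_i\|_{L^q}\le C_q$, since the rows of $\Phi$ are unit vectors. So $\|D\|\lesssim1$, and $\|D\|\le\ell$ w.o.p.

The noncommutative Burkholder inequality of Junge and Xu \cite{JX} states that symmetric matrix martingale differences $d_t$ satisfy, for $q\ge2$,
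\[\E\Tr\Big|\sum_td_t\Big|^q\le C_q\Big(\sum_t\E\Tr|d_t|^q+\E\Tr\Big(\sum_t\E_{t-1}d_t^2\Big)^{q/2}\Big).\]
For $n$ differences of dimension at most $p$, it yields the implication
\begin{equation}\label{eq:burkholder}
\|d_t\|\lesssim b\ \text{ and }\ \|\E_{t-1}d_t^2\|\lesssim\frac{b^2}n\qquad\Longrightarrow\qquad\max_{s\le n}\Big\|\sum_{t\le s}d_t\Big\|\lesssim b.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\sF$ be a $C^2$ function of a symmetric $p\times p$ matrix, whose values are symmetric matrices of dimension at most $p$. Suppose that, for all $y$ and $E$,
\[\|\partial\sF(y)[E]\|\lesssim b\|E\|_{\max},\qquad\|\partial^2\sF(y)[E,E]\|\lesssim b\|E\|_{\max}^2,\qquad\big\|\E\big(\partial\sF(y)[\zeta]\big)^2\big\|\lesssim b^2/n.\]
Then $\sF(Y_s)-\E\sF(Y_s)=O_\ell(bn^{-1/2})$ for each $s$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\sF_t(y)=\E\sF(y+Y_s-Y_t)$ satisfies the same three bounds. By Taylor's theorem, the $t^{\text{th}}$ difference of the Doob martingale of $\sF(Y_s)$ is $n^{-1/2}\partial\sF_t(Y_{t-1})[\zeta_t]+O_\ell(b/n)$. Now apply (\ref{eq:burkholder}) with $bn^{-1/2}$ in place of $b$.
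\end{proof}

\begin{definition}\label{def:Q}
Let $f^{[s]}_{ij}(y)=\E f_{ij}(y+(Y-Y_s)_{ij})$ and $U_s=(f^{[s]})'(Y_{s-1})$, and let $A'_{ij}=\E f_{ij}''(\xi)$. For a symmetric matrix $U$ and a column $x$, put
\[\Delta(U,x)=\frac1n\,U\circ\zeta+\frac1{2n^{3/2}}(A'W+WA').\]
Set $\Delta_s=\Delta(U_s,x_s)$ and $Q_s=\Delta_1+\dots+\Delta_s$.
\end{definition}

The matrix $U_s$ depends only on $x_1,\dots,x_{s-1}$, so $Q_s$ is a martingale. Its entries are surely bounded: $\|U_s\|_{\max}\le\ell^m$.

\begin{proposition}\label{prop:decomposition}
For all $s$ and $i$, we have $\|U_s-A\|\lesssim\sqrt n$ and $v^T(U_s-A)e_i\lesssim1$. Moreover, $\|\bar K-Q_n\|\lesssim n^{-1/2}$.
\end{proposition}
\begin{proof}
Let $V_s=(f^{[s]})''(Y_{s-1})$. By (\ref{eq:masked}), Lemma \ref{lem:conc} applies to $U_s$ and $V_s$ with $b=n$. By Lemma \ref{lem:chaos}, it applies to the scalar $v^TU_se_i$ with $b=\sqrt n$. It remains to compare the means with $A$ and $A'$. We have $\Var\zeta_{ij}=1+\sigma_{ij}$, where
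\[\sigma_{ij}=\Sigma_{ij}^2+\sum_a(\E z_a^4-3)\Phi_{ia}^2\Phi_{ja}^2,\qquad\sum_j|\sigma_{ij}|\lesssim1.\]
The $(i,j)$ entries of $\E U_s$ and $\E V_s$ are the means of $f'_{ij}$ and $f''_{ij}$ at $n^{-1/2}$ times a sum of $n-1$ copies of $\zeta_{ij}$. Also $A_{ij}=\E f'_{ij}(\xi)$. Lindeberg's replacement argument with three derivatives, followed by a change of the Gaussian variance, gives
\[|(\E U_s-A)_{ij}|+|(\E V_s-A')_{ij}|\lesssim|\sigma_{ij}|+n^{-1/2}.\]
These error matrices have absolute row sums $O_\ell(\sqrt n)$ and Euclidean row norms $O_\ell(1)$. This proves the first two claims, and also $\|V_s-A'\|\lesssim\sqrt n$.

The $s^{\text{th}}$ Doob difference of $\bar K$ is $d_s=n^{-1/2}(1-\E_{s-1})f^{[s]}(Y_{s-1}+n^{-1/2}\zeta_s)$. Expand to second order, and note that
\[\zeta_{ij}^2=W_{ii}+W_{jj}+W_{ii}W_{jj}-2\Sigma_{ij}x_ix_j+1+\Sigma_{ij}^2.\]
With $D$ and $W$ formed from $x_s$, this gives
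\[d_s-\Delta_s=(1-\E_{s-1})\Big[\frac{(V_s-A')W+W(V_s-A')-2D\Gamma(V_s)D+WV_sW}{2n^{3/2}}+E_s\Big],\]
where the Taylor remainder $E_s$ has entries $O_\ell(n^{-2})$. Every term except $n^{-3/2}WV_sW$ has norm $O_\ell(n^{-1})$. That term has norm $O_\ell(n^{-1/2})$, and by (\ref{eq:masked}) its conditional second moment has norm $O_\ell(n^{-2})$. So (\ref{eq:burkholder}) applies with $b=n^{-1/2}$.
\end{proof}

\section{Analyzing a single increment}\label{sec:onestep}
Fix a power $L\ge\ell^m$ of $\ell$ such that $\|\bar A\|\le L$ and, w.o.p., every $U_s$ belongs to
\[\cU=\{U=U^T:\ \|U\|_{\max}\le L,\ \|U-A\|\le L\sqrt n\}.\]
In this section and the next, $h<1$ is any fixed negative power of $\ell$. In Lemmas \ref{lem:basic} and \ref{lem:onestep}, $U$ is deterministic and $\Delta=\Delta(U,x)$.

\begin{lemma}\label{lem:basic}
Suppose that $\|U\|_{\max}\le L$.
\begin{enumerate}
\item[(a)] $u^T\Delta v\lesssim n^{-1}$. Hence $\|R\Delta R'\|_F\lesssim n^{-1}\|R\|_F\|R'\|_F$ for deterministic $R,R'$. In particular, $\|\Delta u\|\lesssim n^{-1/2}$, $\|\Delta\|\lesssim1$, and $\|\E\Delta^2\|\lesssim n^{-1}$.
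\item[(b)] The matrix $F=U\diag(u)+\diag(A'u)/(2\sqrt n)$ has rows of norm $O_\ell(1)$, and
\[(\Delta u)_j=\frac1n\sum_iF_{ji}\wick{x_jx_i}+\mathsf e_j,\qquad\|\mathsf e\|\lesssim n^{-1}.\]
\item[(c)] For deterministic symmetric $Z$,
\[\|\E[\Delta Z\Delta]\|\lesssim n^{-1}\big(\|\Gamma(Z)\|+\|Z\|_{\max}\big)+n^{-3/2}\|Z\|.\]
\item[(d)] If $U\in\cU$, then $\|\Delta-D\bar AD\|\lesssim n^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The entries of $A'u$ are $O_\ell(\sqrt n)$. So $u^T\Delta v=\langle E,\zeta\rangle$ with $\|E\|_F\lesssim n^{-1}$, and Lemma \ref{lem:chaos} gives the first bound in (a). The others follow by applying it to each entry of $R\Delta R'$. Part (b) holds with $\mathsf e=A'Wu/(2n^{3/2})$, by (\ref{eq:masked}).

By (a) and (b), $u^T\E[\Delta Z\Delta]u=n^{-2}\langle Z,\Cov(DFx)\rangle+O_\ell(n^{-3/2}\|Z\|)$. Put $P=F\Sigma$ and $c_a=(\Phi e_a)\circ(F\Phi e_a)$. Expanding the fourth moments of $z$ gives
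\begin{equation}\label{eq:cov}
\Cov(DFx)=\Sigma\circ(F\Sigma F^T)+P\circ P^T+\sum_a(\E z_a^4-3)c_ac_a^T.
\end{equation}
The inner product of $Z$ with the first term is at most $\|\Gamma(Z)\|\Tr(F\Sigma F^T)\lesssim n\|\Gamma(Z)\|$ in absolute value. The absolute entries of the other two terms sum to at most $\|P\|_F^2+C\|\Phi\|^2\|F\Phi\|_F^2\lesssim n$. This proves (c).

For (d), write $U\circ\zeta=DAD+D(U-A)D-\Gamma(U)$, and use Lemma \ref{lem:det}(a) and $\|A'\|\lesssim n$.
\end{proof}

For a fixed power $\kappa$ of $\ell$, let
\[\cG_\kappa=\{G>0:\ \|G\|\le\kappa,\ \Gamma(G)^{-1}\ge\bar A+h/2\}.\]
Put $\eps_0=h/(6L)$, which does not depend on $\kappa$, and define the event
\[\Omega(G)=\{\Delta\le(1-\eps_0)G^{-1},\ \|D\|\le\ell\}.\]
On this event, $G_+=(G^{-1}-\Delta)^{-1}$ satisfies $0<G_+\le G/\eps_0$. As in (\ref{eq:T}), let $T(G)=\Delta+\Delta G_+\Delta$ on $\Omega(G)$, and let $T(G)=0$ otherwise. Finally, set
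\[r^U(G)=\E[\Delta G\Delta]+n^{-2}\,\Gamma\big(U\,\Upsilon(G)U\big).\]

\begin{lemma}\label{lem:onestep}
For $U\in\cU$ and $G\in\cG_\kappa$, the event $\Omega(G)$ holds w.o.p., and $\E T(G)=r^U(G)+O_\ell(n^{-5/4})$. If $G\le G'$ both lie in $\cG_\kappa$, then $r^U(G)\le r^U(G')+O_\ell(n^{-5/4})$.
\end{lemma}
\begin{proof}
Write $\bar A=HSH$, where $H=|\bar A|^{1/2}$ and $S$ is a symmetric orthogonal matrix commuting with $H$. Put
\[N=\Gamma(G),\qquad E=DGD-N,\qquad\Pi=HDGDH,\qquad\Pi_0=HNH.\]
Each row $a$ of $\bar A$ has entries $O_\ell(n^{-1})$ and norm $O_\ell(n^{-1/2})$.

\emph{Step 1: the event $\Omega(G)$.} For two rows $a,a'$ of $\bar A$, Lemma \ref{lem:chaos} gives
\[a^TEa'=\langle\diag(a)G\diag(a'),\zeta\rangle\lesssim n^{-3/2}.\]
Hence $\|H^2EH^2\|=\|\bar AE\bar A\|\lesssim n^{-1/2}$. The number $\|HEH\|^2$ is the spectral radius of $EH^2EH^2$, and $\|E\|\lesssim1$. Therefore
\begin{equation}\label{eq:Pi}
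\|\Pi-\Pi_0\|\lesssim n^{-1/4}.
\end{equation}
Since $\|\bar A\|\le L$, we have $\bar A\le\frac L{L+h/2}(\bar A+h/2)\le(1-2\eps_0)N^{-1}$. By polar decomposition, $N^{1/2}\bar AN^{1/2}$ has the same eigenvalues as $\Pi_0^{1/2}S\Pi_0^{1/2}$, and $G^{1/2}D\bar ADG^{1/2}$ has the same eigenvalues as $\Pi^{1/2}S\Pi^{1/2}$. Also $\|\Pi^{1/2}-\Pi_0^{1/2}\|\le\|\Pi-\Pi_0\|^{1/2}$. Thus
\[G^{1/2}D\bar ADG^{1/2}\le1-2\eps_0+O_\ell(n^{-1/8}).\]
By Lemma \ref{lem:basic}(d), the same is true of $G^{1/2}\Delta G^{1/2}$. So $\Omega(G)$ holds w.o.p.

\emph{Step 2: expansion of $G_+$.} Woodbury's identity gives
\[(S-\Pi_0)^{-1}=S+SH(N^{-1}-\bar A)^{-1}HS=O_\ell(1),\qquad\Upsilon(G)=NH(S-\Pi_0)^{-1}HN.\]
We now restrict to the part of $\Omega(G)$ on which $D\bar AD\le(1-\eps_0)G^{-1}$ and $\|\Pi-\Pi_0\|\le n^{-1/5}$. This event holds w.o.p. On it,
\[(G^{-1}-D\bar AD)^{-1}=G+GDH(S-\Pi)^{-1}HDG.\]
By Lemma \ref{lem:basic}(d), (\ref{eq:Pi}), and the resolvent identity,
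\[G_+=G+GDH(S-\Pi_0)^{-1}HDG+O_\ell(n^{-1/4}).\]
Put $y=DG\Delta u$. Since $\|\Delta u\|\lesssim n^{-1/2}$,
\begin{equation}\label{eq:quadratic}
u^T\Delta G_+\Delta u=u^T\Delta G\Delta u+y^TH(S-\Pi_0)^{-1}Hy+O_\ell(n^{-5/4}).
\end{equation}

\emph{Step 3: replacing $y$ by $y_0=n^{-1}NUDu$.} Let $a$ be a row of $\bar A$. We use Lemma \ref{lem:basic}(b) and the identity $x_k\wick{x_jx_i}=\wick{x_kx_jx_i}+\Sigma_{kj}x_i+\Sigma_{ki}x_j$ to write
\begin{align*}
a^T(y-y_0)&=\frac1n\sum_{i,j,k}a_kG_{kj}F_{ji}\wick{x_kx_jx_i}+\frac{a^TN\diag(A'u)x}{2n^{3/2}}\\
&\qquad+\frac1n\sum_jx_j\sum_ka_kG_{kj}(F\Sigma)_{jk}+a^TDG\mathsf e.
\end{align*}
The rows of $G$ and $F$ have norm $O_\ell(1)$. So the tensor $(a_kG_{kj}F_{ji})$ has Frobenius norm $O_\ell(n^{-1/2})$, and each inner sum in the third term is $O_\ell(n^{-1})$. Also $\|\diag(A'u)Na\|\lesssim1$. By Lemma \ref{lem:chaos} and the bound on $\mathsf e$, all four terms are $O_\ell(n^{-3/2})$. Hence $\|\bar A(y-y_0)\|\lesssim n^{-1}$. Both $y$ and $y_0$ have norm $O_\ell(n^{-1/2})$, so
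\[\|H(y-y_0)\|^2\le\|y-y_0\|\,\|\bar A(y-y_0)\|\lesssim n^{-3/2}.\]
We may therefore replace $y$ by $y_0$ in (\ref{eq:quadratic}). Its second term becomes $n^{-2}u^TDU\Upsilon(G)UDu$, whose mean is $n^{-2}u^T\Gamma(U\Upsilon(G)U)u$.

The matrices $T(G)$, $\Delta$, $\Delta G\Delta$, and $DU\Upsilon(G)UD$ have polynomially bounded second moments. The excluded event thus changes their means by less than any power of $n$. As $\E\Delta=0$, the formula for $\E T(G)$ follows. If $G\le G'$, then $\Omega(G')\subset\Omega(G)$, and $T(G)\le T(G')$ on $\Omega(G')$. Taking means proves the last claim.
\end{proof}

At a deterministic argument, the dependence on $U_s$ averages out. For $M\in\cM_h$, define the deterministic matrices
\[r_s(M)=\E[\Delta_sM\Delta_s]+n^{-2}\,\Gamma(A\,\Upsilon(M)A),\qquad\cR_s(M)=\sum_{t\le s}r_t(M).\]

\begin{lemma}\label{lem:average}
For $M\in\cM_h$, we have $r^{U_s}(M)=r_s(M)+O_\ell(n^{-3/2})$ and $\cR_n(M)=\cR(M)+O_\ell(n^{-1/2})$. If $M\le M'$ both lie in $\cM_h$, then
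\begin{equation}\label{eq:monotone}
r_s(M)\le r_s(M')+O_\ell(n^{-5/4}).
\end{equation}
Also $\|\bar K\|\lesssim1$, with an exponent that does not depend on $h$.
\end{lemma}
\begin{proof}
We have $\Upsilon(M)=\Gamma(M)\bar A(\Gamma(M)^{-1}-\bar A)^{-1}$, so $\|\Upsilon(M)\|_F\lesssim1$. Proposition \ref{prop:decomposition} then gives $\max_i\|\Upsilon(M)(U_s-A)e_i\|\lesssim1$. By Lemma \ref{lem:det}(a), the second terms of $r^{U_s}(M)$ and $r_s(M)$ differ by $O_\ell(n^{-3/2})$.

For the first terms, apply Lemma \ref{lem:conc} with $b=n^{-1}$ to $\sF(y)=\E[\Delta M\Delta]$, where $\Delta=\Delta(U,x)$ and $U=(f^{[s]})'(y)$. We check its conditions. The matrix $\E[\Delta M\Delta]$ is a quadratic polynomial in $U$. Its first derivative in the direction $E$ is $\Theta(E)+\Theta(E)^T$, where
\[\Theta(E)=n^{-1}\E[(E\circ\zeta)M\Delta],\]
and its second derivative is $2n^{-2}\E[(E\circ\zeta)M(E\circ\zeta)]$. The first two conditions follow from (\ref{eq:masked}), Lemma \ref{lem:basic}(a), and the chain rule. For the third, take $E=(f^{[s]})''(y)\circ\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. By Lemma \ref{lem:chaos},
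\[\E(u^T\Theta(E)v)^2\lesssim n^{-2}\sum_{i,j}u_i^2\,\big(\E[\zeta_{ij}(M\Delta v)_j]\big)^2.\]
By duality, the same lemma gives $\sum_i(\E[\zeta_{ij}Z])^2\lesssim\E Z^2$ for any scalar random variable $Z$. Summing over $u$ in the standard basis, we get $\E\|\Theta(E)v\|^2\lesssim n^{-2}\E\|M\Delta v\|^2\lesssim n^{-3}$. Lemma \ref{lem:basic}(a) gives $\|\E[\zeta_{ij}\Delta Me_j]\|\lesssim n^{-1}$. Summing over $v$ instead, we get $\E\|\Theta(E)^Tu\|^2\lesssim n^{-3}$. This verifies the third condition and proves the first claim.

By (\ref{eq:burkholder}) and Lemma \ref{lem:basic}(a), $\|Q_n\|\lesssim1$. Orthogonality of martingale differences gives $\sum_s\E[\Delta_sM\Delta_s]=\E[Q_nMQ_n]$. The claims about $\cR_n$ and $\bar K$ now follow from Proposition \ref{prop:decomposition}. To obtain (\ref{eq:monotone}), apply Lemma \ref{lem:onestep} to one realization $U_s\in\cU$ for which the first claim holds at both $M$ and $M'$.
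\end{proof}

\section{Bounding the dominant matrix}\label{sec:barrier}
The next proposition is the main step. Part (a) gives the upper bound in Theorem \ref{thm:smooth}, and part (b) will be used for the lower bound.

\begin{proposition}\label{prop:barrier}
Let $M\in\cM_h$, and put $\Xi_s=M^{-1}+\cR_s(M)-Q_s$ for $0\le s\le n$.
\begin{enumerate}
\item[(a)] W.o.p., $\Xi_s\ge-h/4$ for all $s$.
\item[(b)] Suppose that, w.o.p., $\Xi_s\ge h$ for all $s$. Then for each $u$, w.o.p.\ $|u^T(\Xi_n^{-1}-M)u|\le n^{-1/5}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct adapted matrices $G_s$ and $Z_s$, starting from $G_0=M$ and $Z_0=0$. Step $s$ sets
\[\check G_s=(G_{s-1}^{-1}+\eps_s)^{-1},\qquad J_s=\check G_s(T_s-\rho_s)\check G_s,\qquad G_s=\check G_s+J_s,\qquad Z_s=Z_{s-1}+J_s.\]
Here $T_s=T(\check G_s)$ and $\Omega_s=\Omega(\check G_s)$ are formed from $\Delta_s$, and $\rho_s=\E_{s-1}T_s$. In part (b), the shifts $\eps_1,\dots,\eps_n$ are zero. In part (a), $\eps_s$ is the least number such that
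\[\eps_s\ge\frac h{16n}\qquad\text{and}\qquad\tr\check G_s^2\le b_0:=\frac{32\ell}{h^2}.\]
Let $\kappa\ge2/h$ and $\kappa'$ be powers of $\ell$, to be chosen in that order. Step $s$ is \emph{performed} if all earlier steps were performed, the events $\Omega_1,\dots,\Omega_{s-1}$ occurred, $U_s\in\cU$, and
\begin{equation}\label{eq:good}
0<G_{s-1}\le\kappa,\qquad\|Z_{s-1}\|\le\kappa',\qquad\|\Gamma(Z_{s-1})\|+\|Z_{s-1}\|_{\max}\le n^{-1/4}.
\end{equation}
Otherwise both sequences stay constant from then on. These conditions depend only on $x_1,\dots,x_{s-1}$, so $Z_s$ is a martingale.

At a performed step, induction gives
\begin{equation}\label{eq:order}
0<\check G_s\le G_{s-1}\le M+Z_{s-1},
\end{equation}
and in part (b) the last three matrices are equal. By Lemma \ref{lem:det}(c), $M+Z_{s-1}\in\cG_{\kappa+\kappa'}$. Hence $\check G_s\in\cG_\kappa$, and $\Omega_s$ has overwhelming conditional probability. Moreover, $\Tr\check G_s\le\Tr(M+Z_{s-1})\le2p/h$.

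\emph{Step 1: size of the increments.} At a performed step, we have
\[|u^TT_sv|\le|u^T\Delta_sv|+\eps_0^{-1}\|\check G_s^{1/2}\Delta_su\|\,\|\check G_s^{1/2}\Delta_sv\|.\]
By Lemma \ref{lem:basic}(a) and the trace bound, this is $O_\ell(n^{-1})$ conditionally on the past, with an exponent that does not depend on $\kappa$ or $\kappa'$. Thus $\|\rho_s\|\le\ell^{C_1}/n$, and for matrices $R,R'$ determined by the past,
\begin{equation}\label{eq:flat}
\big(\E_{s-1}\|R(T_s-\rho_s)R'\|_F^q\big)^{1/q}\le\ell^{C_1}n^{-1}\|R\|_F\|R'\|_F
\end{equation}
for each $q$ and all large $n$. The exponent $C_1$ is independent of $q$, $\kappa$, and $\kappa'$.

\emph{Step 2: the norm of $G_s$ in part (a).} Fix an even $q$, consider a performed step, and abbreviate $G=\check G_s$ and $J=J_s$. In the expansion of $\Tr(G+J)^q$, words with one factor $J$ have conditional mean zero. A word with $r\ge2$ factors $J$ can be written as
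\[\Tr\prod_{i=1}^r\big(G^{a_i/2}JG^{a_{i+1}/2}\big),\qquad a_{r+1}=a_1,\qquad\sum_{i=1}^ra_i=q-r.\]
It is at most the product of the Frobenius norms of these $r$ factors. Put $b=\ell^{C_1}b_0$. By (\ref{eq:flat}) and H\"older's inequality, its conditional mean is at most
\[\ell^{C_1r}\prod_{i=1}^r\tr G^{a_i+2}\le\ell^{C_1r}(\tr G^2)^{r-1}\tr G^{q-r+2}\le b^r\tr G^{q-r+2}.\]
The first inequality here is H\"older's, for the probability measure that weights each eigenvalue of $G$ by its square.

Each eigenvalue $g$ of $G$ comes from the eigenvalue $g/(1-\eps_sg)\ge g(1+\eps_sg)$ of $G_{s-1}$. So $\Tr G_{s-1}^q\ge\Tr G^q+\eps_s\Tr G^{q+1}$. Summing over the eigenvalues of $G$, we obtain
\[\E_{s-1}\Tr G_s^q-\Tr G_{s-1}^q\le\frac1n\sum_g\Big(2^q\max_{2\le r\le q}b^rg^{q-r+2}-\frac h{16}g^{q+1}\Big).\]
Let $g_0=2^{q+4}b^2/h$. The summand is nonpositive for $g\ge g_0$, and is at most $g_0^{q+1}$ otherwise. Hence $\E\Tr G_s^q\le p(h^{-q}+g_0^{q+1})$ for all $s$. Since $q$ is arbitrary, $\max_s\|G_s\|\lesssim1$, with an exponent independent of $\kappa$ and $\kappa'$. We now fix $\kappa$ so that $\max_s\|G_s\|\le\kappa$ w.o.p.\ in part (a).

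\emph{Step 3: the martingale $Z_s$.} By (\ref{eq:flat}), $u^TJ_sv\lesssim n^{-1}$ conditionally on the past, with an exponent independent of $\kappa'$. It follows that
\[\|J_s\|_F\lesssim1,\qquad\|\E_{s-1}J_s^2\|\lesssim n^{-1},\qquad\|\Gamma(J_s)\|_F\lesssim n^{-1}\|\Sigma\|_F\lesssim n^{-1/2},\]
and also that
\[\E_{s-1}\|\Gamma(J_s)u\|^2=\sum_i\E_{s-1}\big(e_i^TJ_s(\Sigma e_i\circ u)\big)^2\lesssim n^{-2}\sum_{i,j}\Sigma_{ij}^2u_j^2\lesssim n^{-2}.\]
By (\ref{eq:burkholder}), uniformly in $s$,
\begin{equation}\label{eq:Z}
\|Z_s\|\lesssim1,\qquad|u^TZ_sv|+\|Z_s\|_{\max}+\|\Gamma(Z_s)\|\lesssim n^{-1/2}.
\end{equation}
We fix $\kappa'$ so that, w.o.p., the last two conditions of (\ref{eq:good}) hold for all of $Z_0,\dots,Z_n$.

\emph{Step 4: the inverse of $G_s$.} Suppose that step $s$ is performed and $\Omega_s$ occurs. Put $G_+=(\check G_s^{-1}-\Delta_s)^{-1}$. By (\ref{eq:T}) and the identity $\check G_s=G_+(1-\Delta_s\check G_s)$,
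\[G_s=G_+-\check G_s\rho_s\check G_s=G_+-G_+\rho_s'G_+,\qquad\rho_s':=(1-\Delta_s\check G_s)\rho_s(1-\check G_s\Delta_s).\]
On $\Omega_s$, both $\|G_+\|$ and $n\|\rho_s'\|$ are surely bounded by a fixed power of $\ell$. Hence $G_s>0$, and a Neumann series gives
\begin{equation}\label{eq:inverse}
G_s^{-1}=G_{s-1}^{-1}+\eps_s-\Delta_s+\rho_s'+O_\ell(n^{-2}).
\end{equation}
Define $\rho_s'$ by the same formula off $\Omega_s$. Lemma \ref{lem:basic}(a) and $\E_{s-1}\Delta_s=0$ give $\|\rho_s'-\rho_s\|\lesssim n^{-1}$ and $\|\E_{s-1}(\rho_s'-\rho_s)\|\lesssim n^{-2}$. By (\ref{eq:burkholder}), the partial sums of $\rho_s'-\rho_s$ over performed steps are $O_\ell(n^{-1/2})$.

At a performed step we also have, with an error $O_\ell(n^{-5/4})$ in each relation,
\[\rho_s\approx r^{U_s}(\check G_s)\le r^{U_s}(M+Z_{s-1})\approx r^{U_s}(M)\approx r_s(M).\]
The first two relations follow from Lemma \ref{lem:onestep} and (\ref{eq:order}), and the second is an equality in part (b). The third follows from (\ref{eq:good}), Lemma \ref{lem:basic}(c), and Lemma \ref{lem:det}(a,c). The fourth is Lemma \ref{lem:average}. Summing (\ref{eq:inverse}), we find that w.o.p., for every performed step $s$,
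\begin{align}
0<G_s^{-1}&\le\Xi_s+\sum_{t\le s}\eps_t+n^{-0.24}&&\text{in part (a)},\label{eq:conclusiona}\\
\|G_s^{-1}-\Xi_s\|&\le n^{-0.24}&&\text{in part (b)}.\label{eq:conclusionb}
\end{align}

\emph{Step 5: conclusion.} In part (a), Steps 2--4 show that w.o.p.\ all $n$ steps are performed. It remains to bound the total shift. If $\eps_s>h/(16n)$, then minimality gives $\tr(G_{s-1}^{-1}+t)^{-2}\ge b_0$ for $0\le t\le\eps_s$. Integrating in $t$ gives $\tr(G_{s-1}-\check G_s)\ge b_0\eps_s$. On the other hand,
\[\sum_{s=1}^n\tr(G_{s-1}-\check G_s)=\tr(M+Z_n-G_n)\le2\ell/h,\]
and every summand is nonnegative. Thus $\sum_{s\ge1}\eps_s\le h/16+2\ell/(hb_0)=h/8$, and (\ref{eq:conclusiona}) proves (a).

In part (b), (\ref{eq:conclusionb}) and $\Xi_s\ge h$ give $0<G_s\le2/h\le\kappa$ after each performed step. By induction, w.o.p.\ all steps are performed. Then $G_n=M+Z_n$ and $\|G_n-\Xi_n^{-1}\|\le2h^{-2}n^{-0.24}$, and (\ref{eq:Z}) proves (b).
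\end{proof}

\section{The matching lower bound}\label{sec:lower}
To finish the proof of Theorem \ref{thm:smooth}, we show that the best barrier comes close to the spectrum. Let $\delta$ be a fixed negative power of $\ell$, small enough that $1/\delta$ bounds $L$, $\ell^2\|A\|_{\max}^2$, $\|\E\bar K^2\|$, and, w.o.p., $\|\bar K\|$. Lemma \ref{lem:average} makes this possible. In this section, the exponents $C$ in $\delta^{\pm C}$ are absolute.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_*$ such that, with $h=\delta^{C_*}$, every deterministic symmetric $B$ satisfies $\lmax(B+\bar K)\ge\Lambda_h(B)-2\delta$ w.o.p.
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to bounded $B$.} We may assume $\lmax(B)=0$. Let $B^+$ be obtained by raising all eigenvalues of $B$ below $-3\delta^{-3}$ to that value. Then $\Lambda_h(B)\le\Lambda_h(B^+)$. Split a unit vector as $w=w'+w''$, where $w''$ is its projection onto the modified eigenspaces. If $\|\bar K\|\le1/\delta$, then $2|w'^T\bar Kw''|\le\delta\|w'\|^2+\delta^{-3}\|w''\|^2$, so
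\[w^T(B^++\bar K)w\le\big(\lmax(B+\bar K)+\delta\big)\|w'\|^2-\delta^{-1}\|w''\|^2\le\lmax(B+\bar K)+\delta.\]
It therefore suffices to assume $-3\delta^{-3}\le B\le0$, and to show that $\lmax(B+\bar K)>\Lambda-\delta$ w.o.p., where $\Lambda=\Lambda_h(B)$. The number $\Lambda$ is finite, because $\cR$ is bounded on $\cM_h$. The test matrix $M=\delta/2$ shows that $\Lambda\le4/\delta$.

\emph{Step 2: the resolvent just above $\Lambda$.} Choose $\bar M\in\cM_h$ with $B+\bar M^{-1}+\cR(\bar M)\le\Lambda+h/4$. Put $\lambda_1=\Lambda+2h$ and $\lambda_2=\Lambda+3h$. For $0<M\le\bar M$, Lemma \ref{lem:average} gives $\cR(M)-\cR_s(M)\le\cR(\bar M)-\cR_s(\bar M)+h/4$. Hence, for $j=1,2$ and $0\le s\le n$,
\begin{equation}\label{eq:slack}
\lambda_j-B-\cR(M)+\cR_s(M)\ge\bar M^{-1}+\cR_s(\bar M)+\tfrac32h.
\end{equation}
By the case $s=0$ and the boundedness of $\cR$, the continuous map $M\mapsto(\lambda_j-B-\cR(M))^{-1}$ sends $\{M:\eps\le M\le\bar M\}$ into itself when $\eps>0$ is small. Brouwer's theorem gives a deterministic $M_j\le\bar M$ in $\cM_h$ such that
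\begin{equation}\label{eq:dyson}
B+M_j^{-1}+\cR(M_j)=\lambda_j.
\end{equation}
By (\ref{eq:slack}) and Proposition \ref{prop:barrier}(a) for $\bar M$, the hypothesis of Proposition \ref{prop:barrier}(b) holds for $M_j$. For this matrix, $\Xi_n=\lambda_j-B-\bar K+O_\ell(n^{-1/2})$. So for each $u$, w.o.p.
\begin{equation}\label{eq:isotropic}
\big|u^T(\lambda_j-B-\bar K)^{-1}u-u^TM_ju\big|\le2n^{-1/5},\qquad j=1,2.
\end{equation}
Apply this to two deterministic unit vectors, at which the quadratic forms of $M_1$ and $M_1-M_2$ attain the norms of these matrices in absolute value.

Suppose that some outcome satisfies (\ref{eq:isotropic}) for both vectors and also has $\lmax(B+\bar K)\le\Lambda-\delta$. For that outcome, the two resolvents have norm at most $1/\delta$ and differ by at most $h/\delta^2$. Thus
\begin{equation}\label{eq:slow}
\|M_1\|\le2/\delta,\qquad\|M_1-M_2\|\le2h/\delta^2.
\end{equation}
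This is a deterministic statement, and we finish by showing that it is false.

\emph{Step 3: $M_1$ is far from the boundary of $\cM_h$.} Put $N=\Gamma(M_1)$ and $\Psi=(N^{-1}-\bar A)^{-1}>0$. Since $\Gamma$ preserves traces and $\cS(M_1)\ge0$, equation (\ref{eq:dyson}) gives
\[n\Tr\big(\bar A(\Psi-N)\bar A\big)=\Tr\big(\cR(M_1)-\cS(M_1)\big)\le\Tr(\lambda_1-B)\le p\delta^{-4}.\]
As $\|\bar A\|_F^2\le1/\delta$ and $\|N\|\le2/\delta$, it follows that $\|\bar A\Psi\bar A\|\le\Tr(\bar A\Psi\bar A)\le\delta^{-C}$. The identity $\Psi=N+N\bar AN+N\bar A\Psi\bar AN$ then yields $\|\Psi\|\le\delta^{-C}$. So $M_1\in\cM_{\delta^C}$, with $C$ independent of $C_*$.

By Lemma \ref{lem:det}(a,c), there is an absolute $C'$, also independent of $C_*$, with the following property. Every $M>0$ with $\|M-M_1\|\le\delta^{C'}$ lies in $\cM_{\delta^{C'}}$, and the first two derivatives of $\cR$ are bounded by $\delta^{-C'}$ on this set.

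\emph{Step 4: extrapolation.} For $C_*$ large, (\ref{eq:slow}) places $M_2$ in that set. By (\ref{eq:dyson}),
\[\|M_1^{-1}-M_2^{-1}\|\le h+\|\cR(M_1)-\cR(M_2)\|\le h\delta^{-C}.\]
For $-1\le t\le3$, put
\[M(t)=\big(M_1^{-1}+t(M_1^{-1}-M_2^{-1})\big)^{-1},\qquad\sF(t)=B+M(t)^{-1}+\cR(M(t)).\]
For $C_*$ large, $M(t)^{-1}\ge\delta/4$. So $\|M'(t)\|\le h\delta^{-C}$ and $\|M''(t)\|\le h^2\delta^{-C}$. The path $M(t)$ thus stays in the set of Step 3, which is contained in $\cM_h$, and $\|\sF''(t)\|\le h^2\delta^{-C}$. By (\ref{eq:dyson}), $\sF(-1)=\Lambda+3h$ and $\sF(0)=\Lambda+2h$. Linear extrapolation gives
\[\sF(3)\le\Lambda-h+6h^2\delta^{-C}<\Lambda\]
for $C_*$ large. This contradicts the definition of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
For the upper bound, take $h=\ell^{-m}$, and choose $M\in\cM_\eta\subset\cM_h$ within $h/4$ of the infimum that defines $\Lambda_\eta(B)$. Propositions \ref{prop:barrier}(a) and \ref{prop:decomposition} and Lemma \ref{lem:average} give $\bar K\le M^{-1}+\cR(M)+h/2$ w.o.p. Adding $B$ proves the bound.

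For the lower bound, take $\delta\le\ell^{-m-1}$ and $h=\delta^{C_*}$ in Proposition \ref{prop:lower}. Let $M\in\cM_h$. By Lemma \ref{lem:det}(b), the matrix $M'=(M^{-1}+\eta)^{-1}\le M$ lies in $\cM_\eta$. By Lemma \ref{lem:average}, $\cR(M')\le\cR(M)+\delta$. Hence $\Lambda_\eta(B)\le\Lambda_h(B)+\eta+\delta$, and w.o.p.\ $\lmax(B+\bar K)\ge\Lambda_\eta(B)-\eta-3\delta$.
\end{proof}

\appendix
\section{The covariance map for weakly sparse \texorpdfstring{$\Sigma$}{Sigma}}\label{app:sparse}
This appendix proves Proposition \ref{prop:sparse}. The data are Gaussian, and $\max_i\sum_j|\Sigma_{ij}|\le n^{1/2-\tau}$. We first treat a single smooth kernel.

\begin{lemma}\label{lem:sparse}
Suppose that $f_{ij}=g$ for all $i,j$, where the derivatives of $g$ of orders $1,\dots,5$ are $O_\ell(1)$. Then $\|\cS(M)-\cS_g(M)\|\lesssim n^{-\tau}\|M\|$.
\end{lemma}
\begin{proof}
Let $\|M\|=1$ and $N=\Gamma(M)$, and let $b_d$ be the Hermite coefficients of $g$. As in Lemma \ref{lem:average}, $\cS(M)=\sum_s\E[\Delta_sM\Delta_s]+O_\ell(n^{-1/2})$. Here $A'=\sqrt2\,b_2\1\1^T$. With $w=W\1$, Lemma \ref{lem:basic}(b) reads
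\[n\Delta u=(U\circ\zeta)u+\frac{b_2\,\1^Tu}{\sqrt{2n}}\,w+O_\ell(1).\]
Put $P=U\diag(u)\Sigma$. By Wick's formula, $w$ has covariance $2\Sigma^{\circ2}$, and the cross-covariance of $(U\circ\zeta)u$ with $w$ is $2\Sigma\circ P$. As in (\ref{eq:cov}), the covariance of $(U\circ\zeta)u$ is $\Sigma\circ(P\diag(u)U)+P\circ P^T$.

We have $|P_{jk}|\le L\sum_i|u_i||\Sigma_{ik}|$, and the matrix $(|\Sigma_{ik}|)$ has norm at most $n^{1/2-\tau}$. So $\|M\circ P\|_F\lesssim n^{1/2-\tau}$. Since $\|P\|_F+\|\Sigma\|_F\lesssim\sqrt n$, the inner products of $M$ with $P\circ P^T$ and $\Sigma\circ P$ are $O_\ell(n^{1-\tau})$. Summing over $s$ gives
\begin{equation}\label{eq:Sreduced}
\cS(M)=\Gamma\Big(\frac1{n^2}\sum_{s=1}^n\E[U_sNU_s]\Big)+\frac{b_2^2t_2}n\1\1^T+O_\ell(n^{-\tau}).
\end{equation}

Fix indices $i,j,k,l$. Then $\E[(U_s)_{ij}(U_s)_{kl}]=\E[g'(\mathsf a)g'(\mathsf b)]$, where $\sqrt n\,(\mathsf a,\mathsf b)$ is a sum of independent vectors: $s-1$ copies of $(\zeta_{ij},\zeta_{kl})$, $n-s$ copies of $(\zeta_{ij},0)$, and $n-s$ copies of $(0,\zeta_{kl})$. Put
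\[\rho=\Sigma_{il}\Sigma_{jk},\qquad\chi=|\Sigma_{ij}|+|\Sigma_{ik}|+|\Sigma_{lj}|+|\Sigma_{lk}|.\]
Up to errors $O(\chi^2+n^{-1})$, the variables $\mathsf a,\mathsf b$ have unit variances and covariance $s\rho/n$. All third moments of $(\zeta_{ij},\zeta_{kl})$ are $O(\chi)$. Indeed, each involves three factors from $\{x_i,x_l\}$ and three from $\{x_j,x_k\}$, so every Wick pairing joins the two groups.

Replace the summands one at a time by Gaussian vectors with the same covariance, expanding to fourth order. The total error is $O_\ell(\chi n^{-1/2}+n^{-1})$. Then adjust the covariance of the resulting Gaussian pair. This gives
\[\E[(U_s)_{ij}(U_s)_{kl}]=\vartheta(s\rho/n)+O_\ell(\chi^2+n^{-1}),\qquad\vartheta(t)=\sum_{d\ge1}d\,b_d^2\,t^{d-1},\]
since $\vartheta(t)=\E[g'(\xi)g'(\xi')]$ for standard Gaussians with correlation $t$. On $[-1,1]$ we have $|\vartheta'|\le\|g''\|_\infty^2$. So the average of $\vartheta(s\rho/n)$ over $s$ is $\sum_{d\ge1}b_d^2\rho^{d-1}+O_\ell(n^{-1})$.

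By Cauchy-Schwarz, the absolute row sums of $N$ are at most $\ell$. Hence $\sum_{j,k}|N_{jk}|(\chi^2+n^{-1})\lesssim1$. Also $n^{-1}\sum_{j,k}N_{jk}\Sigma_{jk}^{d-1}=t_d$. Therefore
\[\frac1{n^2}\sum_{s=1}^n\E[U_sNU_s]_{il}=\sum_{d\ge1}b_d^2t_d\,\Sigma_{il}^{d-1}+O_\ell(n^{-1}).\]
By Lemma \ref{lem:det}(a), $\Gamma$ maps the error matrix to one of norm $O_\ell(n^{-1/2})$. Substituting in (\ref{eq:Sreduced}) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
Put $\theta_{ij}=\sqrt n\,\Sigma_{ij}$. When $|\theta_{ij}|\le1$, we may take $c_{ij}=0$, so that $f_{ij}=k(\theta_{ij}+\cdot)$. This costs only a factor $e^\beta$ in (\ref{eq:rough}). Let $\tilde f_{ij}$ be the functions constructed in the proof of Theorem \ref{thm:smoothing}. Let $g$ be obtained from $k$ by the same cutoff and convolution, so that $\|k(\xi)-g(\xi)\|_{L^2}\le\ell^{-m}$.

If $|\theta_{ij}|\le1$, then by (\ref{eq:rough}) the cut-off versions of $f_{ij}$ and $k$ differ by $O_\ell(|\theta_{ij}|^\alpha)$ in $L^1$. The frequency $\omega$ is a fixed power of $\ell$. Hence $\|\tilde f_{ij}'-g'\|_\infty\lesssim\min(1,|\theta_{ij}|)^\alpha$ for all $i,j$. By H\"older's inequality,
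\[\frac1n\sum_j\|\tilde f_{ij}'-g'\|_\infty^2\lesssim\frac1n\sum_j|\theta_{ij}|^\alpha\lesssim\Big(\frac1n\sum_j|\theta_{ij}|\Big)^\alpha\le n^{-\alpha\tau}.\]
Lemma \ref{lem:rotation} gives $\bar K[\tilde f]-\bar K[g]=O_\ell(n^{-\alpha\tau/2})$. Together with Theorem \ref{thm:smoothing}, this proves the first bound of the proposition. The second is Lemma \ref{lem:sparse}.
\end{proof}

\end{document}
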